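# On Connections between Robustness and Mistake Bounds in Multi-class Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how many mistakes are needed to learn a $K$-class linear classifier online when the only promise is adversarial robustness. For instances in the unit ball with $l_2$ robust radius $\gamma\le1/6$, we show that the optimal dimension-free bound is $\Theta(K/\gamma^2+K\log K)$. Learning each pair of classes separately gives $O(K^2/\gamma^2)$, and the classical multi-class Perceptron bound can be exponential in $K$. Our main tool is a weighted cross-Lipschitz functional on at most $2K-2$ pairs of classes, which restores an equivalence known in binary classification. We also give a noise-tolerant polynomial-time learner with $O(K\log^2K/\gamma^2)$ mistakes, and the optimal bound for $l_\infty$ robustness in high dimension.

**Index Terms**—Adversarial robustness, multi-class classification, cross-Lipschitz functional, mistake bounds

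## 1 Introduction

Small perturbations of an input can change the prediction of a classifier [1]. The size of the smallest such perturbation is called the *robust radius*. For a linear classifier with class vectors $\mathbf v_1,\dots,\mathbf v_K$, it is a score gap divided by a *cross-Lipschitz constant* $\|\mathbf v_i-\mathbf v_j\|$ [2], [3]. With two classes, the radius also governs learning: on instances in the unit ball with radius $\gamma$, the Perceptron makes at most $1/\gamma^2$ mistakes [4].

One family of extensions to $K$ classes divides all score gaps by a single *Lipschitz constant*, usually the Frobenius norm of the weights [5], [6]. The resulting margin differs from the robust radius, and this has motivated methods that maximize the radius directly [7], [8]. Another family treats each pair of classes as its own binary problem [9], [10], [11]. This respects the pairwise radii $\gamma_{ij}$ but pays for every pair. Both the generalization bound of [9] and the mistake bound of one Perceptron per pair scale with $\sum_{i<j}\gamma_{ij}^{-2}$.

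To our knowledge, it has remained open whether this quadratic dependence on $K$ is necessary in online learning. We settle the question using an idea from the study of robustness regularizers by Guo, Chen, Chen, and Zhang [12]. They observe that adding one vector to all class vectors changes no prediction, and deduce that cross-Lipschitz and Lipschitz penalties are equivalent in binary classification. They also write the multi-class Hessian as a *weighted* sum over pairs of classes. We show that suitable weights on a few pairs extend the equivalence, at the level of margins, to any $K$, and that the weights are cheap to learn.

The main results are as follows.

- The optimal $l_2$ mistake bound is $\Theta\big(\sum_i\max_{j\ne i}\gamma_{ij}^{-2}+K\log K\big)$ for every choice of radii $\gamma_{ij}\le1/6$. Each class pays only for its closest rival.
- Data with a constant robust radius can have Frobenius margin at most $2^{2-K}$, so the classical analysis cannot give this result.
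- A polynomial-time learner makes $O(K\log^2K/\gamma^2)$ mistakes, plus a hinge loss on the radii when the promise fails.
- For $l_\infty$ robustness in a sufficiently large dimension $n$, the optimal bound is $\Theta(K\log n/\gamma^2)$.

## 2 Margins Certifying Robustness

### 2.1 Robust Radii of Linear Classifiers

A linear classifier is a matrix $V=[\mathbf v_1,\dots,\mathbf v_K]\in\mathbb R^{n\times K}$ with $K\ge2$ distinct columns. It gives class $k$ the score $\mathbf v_k^T\mathbf x$. For a labeled instance $(\mathbf x,y)$, define

$$
\rho_2(V;\mathbf x,y)=\min_{j\ne y}\frac{(\mathbf v_y-\mathbf v_j)^T\mathbf x}{\|\mathbf v_y-\mathbf v_j\|_2},\qquad
\rho_\infty(V;\mathbf x,y)=\min_{j\ne y}\frac{(\mathbf v_y-\mathbf v_j)^T\mathbf x}{\|\mathbf v_y-\mathbf v_j\|_1}.
$$

When positive, these are the $l_2$ and $l_\infty$ distances from $\mathbf x$ to the decision boundary.

Let $\Gamma=(\gamma_{ij})_{i\neq j}$ be symmetric with entries in $(0,1]$. A sequence $(\mathbf x_t,y_t)$ is *$\Gamma$-robust* if $\|\mathbf x_t\|_2\le1$ and some $V$ satisfies

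$$
(\mathbf v_{y_t}-\mathbf v_j)^T\mathbf x_t\ge\gamma_{y_tj}\|\mathbf v_{y_t}-\mathbf v_j\|_2\qquad\text{for all }t\text{ and }j\ne y_t. \tag{1}
$$

If all entries equal $\gamma$, this says that $\rho_2\ge\gamma$ throughout.

Biases, and hence nearest-center classifiers, are covered at a constant loss. Indeed, if $s=\mathbf v^T\mathbf x+b\ge\gamma\|\mathbf v\|_2$, then $\|(\mathbf v,b)\|_2\le2\|\mathbf v\|_2+s\le3s/\gamma$. Replacing $\mathbf x$ by $(\mathbf x,1)/\sqrt2$ therefore reduces each radius by a factor of at most $5$.

### 2.2 Online Learning and Important Notations

In round $t$, the learner sees $\mathbf x_t$, predicts a class $\hat y_t$, and then receives $y_t$. It need not predict with a linear classifier. We write $M$ for its number of mistakes and set

$$
\gamma_i=\min_{j\ne i}\gamma_{ij},\qquad \gamma_*=\min_i\gamma_i,\qquad \tau=\sum_{i=1}^K\gamma_i^{-2}.
$$

For a common radius, $\tau=K/\gamma^2$.

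Let $G$ be a connected loopless multigraph on the classes, with edge weights $w_e>0$. Put $\mathbf b_{ij}=\mathbf e_i-\mathbf e_j$, where the $\mathbf e_i$ are coordinate vectors. The Laplacian of $G$ is $L=\sum_ew_e\mathbf b_e\mathbf b_e^T$. Its effective resistances are $R_{ij}=\mathbf b_{ij}^TL^+\mathbf b_{ij}$, where $L^+$ is the pseudoinverse. The *weighted cross-Lipschitz functional* is

$$
\nu_G(V)^2=\sum_{e=ij\in G}w_e\|\mathbf v_i-\mathbf v_j\|_2^2=\|VL^{1/2}\|_F^2. \tag{2}
$$

Equal weights give the regularizer of [2]. Products of softmax probabilities give the trace of the Hessian in [12, Lemma 4.1]. We call a multigraph *sparse* if every nonempty set $U$ of classes spans at most $2(|U|-1)$ edges.

## 3 Optimal Mistake Bounds

### 3.1 Margins in Multi-class Classification

The *Frobenius margin* of a sequence is $\max_{\|W\|_F\le1}\min_{t,\,j\ne y_t}(\mathbf w_{y_t}-\mathbf w_j)^T\mathbf x_t$. For $K=2$, one may shift the columns so that $\mathbf w_1=-\mathbf w_2$, as in [12]. On separable data, this margin is then $\sqrt2$ times the best robust radius. With more classes, the two can be far apart.

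**Proposition 3.1** (An exponential separation). *For every $K\ge3$, there is a sequence in the unit ball that has $\rho_2\ge1/25$ for some $V$, but has Frobenius margin at most $2^{2-K}$.*

The proof is in Appendix A. The obstruction is that the distances $\|\mathbf v_i-\mathbf v_j\|_2$ can be forced onto many different scales. The weights in (2) can absorb these scales, as the next three lemmas show. They are proved in Appendix B.

The *$G$-Perceptron* starts from $W=0$ and predicts a class maximizing $\mathbf w_k^T\mathbf x$. After a mistake, it adds $\mathbf x(L^+\mathbf b_{y\hat y})^T/\sqrt{R_{y\hat y}}$ to $W$. Laplacian Perceptrons have been used before for graph labeling [13] and multitask learning [14].

**Lemma 3.1** (A cross-Lipschitz Perceptron). *If $\|\mathbf x_t\|_2\le1$ and $(\mathbf v_{y_t}-\mathbf v_j)^T\mathbf x_t\ge\sqrt{R_{y_tj}}$ for all $t$ and $j\ne y_t$, then the $G$-Perceptron makes at most $\nu_G(V)^2$ mistakes.*

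**Lemma 3.2** (A few pairs control all pairs). *For any numbers $\ell_{ij}=\ell_{ji}>0$, there is a connected sparse multigraph which, with weights $w_e=\ell_e^{-2}$, has $R_{ij}\le\ell_{ij}^2$ for every pair $i\ne j$.*

**Lemma 3.3** (Bounded scales). *Let $B=4K/\gamma_*$. For every $\Gamma$-robust sequence, there is a matrix $V'$ such that the numbers $m_{ij}=\gamma_{ij}\|\mathbf v'_i-\mathbf v'_j\|_2/2$ lie in $[1,B^K]$, and $(\mathbf v'_{y_t}-\mathbf v'_j)^T\mathbf x_t\ge m_{y_tj}$ for all $t$ and $j\ne y_t$.*

Lemma 3.2 adapts determinant maximization and the exchange argument from experimental design [15], [16]. Lemma 3.3 shortens large gaps between scales, a device familiar from metric compression [17]. Together they give a multi-class form of the binary equivalence.

**Proposition 3.2** (Radii become margins). *For every $\Gamma$-robust sequence, there are a matrix $V'$ and a connected multigraph $G$ that satisfy the hypothesis of Lemma 3.1 with $\nu_G(V')^2\le32\tau$. Moreover, $G$ has at most $2K-2$ edges, and each weight equals $4^{-a}$ for an integer $0\le a\le K\log_2B$.*

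### 3.2 Mistakes in Multi-class Classification

The learner does not know $G$. However, $G$ has a short description, so Weighted Majority [18] can compete with the right Perceptron at a small additive cost.

**Proposition 3.3** (An upper bound). *There is a deterministic learner, which does not know $\Gamma$, such that on every $\Gamma$-robust sequence in any dimension,*

$$
M\le87\,\tau+68\,K\log_2K .
$$

**Proposition 3.4** (A matching lower bound). *Suppose that all $\gamma_{ij}\le1/6$ and $n\ge K+\tau$. For every learner, possibly randomized, some $\Gamma$-robust sequence has*

$$
\mathbb E M\ge\max\left\{\frac{\tau}{144},\ \frac{K\log_2K}{8}\right\}.
$$

Propositions 3.2 and 3.3 are proved in Appendix C, and Proposition 3.4 in Appendix D.

**Directions vs. scales:** The term $\tau$ is the cost of learning one direction per class. The term $K\log K$ is the cost of learning how the scales are arranged. It is unavoidable even at a constant radius, because a robust classifier can encode an arbitrary priority order on the classes.

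**Robust generalization:** Feeding adversarial examples to an online learner yields a robust batch learner, as in [19]. Call a distribution $\gamma$-robust if $\|\mathbf x\|_2\le1$ and $\rho_2(V;\mathbf x,y)\ge\gamma$ almost surely, for some $V$. The *robust error* of a classifier is the probability that it fails to predict $y$ at some point within distance $\gamma/2$ of $\mathbf x$.

**Proposition 3.5** (Sample complexity). *Let $\gamma\le1/6$. From $m$ independent samples of a $\gamma$-robust distribution, one can achieve expected robust error $O\big((K/\gamma^2+K\log K)/m\big)$. If $m\ge K/\gamma^2$ and $n\ge K+K/\gamma^2$, every learner has expected error $\Omega(K/(\gamma^2m))$ on some such distribution, even without perturbations.*

The proof is also in Appendix D. The bounds match whenever $\log K\le\gamma^{-2}$. For independent samples, random projection [20] offers another route to a near-linear dependence on $K$, with additional logarithmic factors.

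## 4 Learning from Pairwise Comparisons

The learner above combines exponentially many Perceptrons even when $\gamma_*$ is known, and it relies on Euclidean geometry. This section treats a known common radius $\gamma\in(0,1]$ by writing the normalized differences of class vectors as averages of simple comparison rules.

Both learners below form a skew-symmetric matrix $C\in\mathbb R^{K\times K}$ in each round. By the minimax theorem, some probability vector $\mathbf q$ has $(C\mathbf q)_i\le0$ for all $i$. Similar steps appear in [10], [21]. The learner predicts a class with the largest $q_k$, so that

$$
q_y\le1/2\quad\text{on every mistake}. \tag{3}
$$

### 4.1 A Polynomial-Time Learner

**Proposition 4.1** (An efficient bound). *For $\delta\in(0,1)$, there is a learner that uses $\mathrm{poly}(n,K,1/\gamma,\log(1/\delta))$ arithmetic operations per round and has the following guarantee. With probability at least $1-\delta$ over its initialization, simultaneously for all labeled sequences in the unit ball and all $V$,*

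$$
M\le33600\,\frac{K\lceil\log_2K\rceil^2}{\gamma^2}+8\sum_t\left(1-\frac{\rho_2(V;\mathbf x_t,y_t)}{\gamma}\right)_+ .
$$

The last sum vanishes when $V$ has radius at least $\gamma$ throughout. In general it is not convex in $V$.

The proof, in Appendix E, projects the class vectors onto random lines and learns their order on each line. Recovering a direction from the signs of its projections is standard, and is used for Riesz transforms in [22]. To learn the orders, we combine the matrix approach of Hazan, Kale, and Shalev-Shwartz [23] with a log-determinant potential, as used by Christiano [24].

### 4.2 Robustness to $l_\infty$ Attacks

**Proposition 4.2** (The $l_\infty$ bound). *Consider sequences with $\|\mathbf x_t\|_\infty\le1$ and $\rho_\infty(V;\mathbf x_t,y_t)\ge\gamma$ for some $V$. A deterministic learner makes at most $8K\ln(4Kn)/\gamma^2$ mistakes. If $\gamma\le1/7$ and $n\ge K^2\gamma^{-16}$, every randomized learner makes $\Omega(K\log n/\gamma^2)$ expected mistakes on some such sequence.*

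For $K=2$, this order is known from Winnow-type algorithms [25] and shattering estimates [26]. Our proof, in Appendix F, uses the random coordinate cuts of [27], [28].

## 5 Conclusions

This paper has determined the cost of learning a multi-class linear classifier online from a promise of robustness alone.

- Robust radii can be converted into Perceptron margins by a cross-Lipschitz functional on at most $2K-2$ pairs.
- The optimal $l_2$ mistake bound is $\Theta(\tau+K\log K)$, and the optimal $l_\infty$ bound in high dimension is $\Theta(K\log n/\gamma^2)$.
- For a common $l_2$ radius, a polynomial-time learner comes within a factor $O(\log^2K)$ of the optimum.

We do not know whether the optimal bounds can be attained in polynomial time, or whether the term $K\log K$ is needed for independent samples.

## Appendix A: Proof of Proposition 3.1

*Proof.* Use orthonormal vectors $\mathbf e_0,\dots,\mathbf e_{K-1}$. For $k<K$, let $r_k=16^k$ and $\mathbf v_k=r_k(\mathbf e_k-\mathbf e_0)$. Let $r_K=0$ and $\mathbf v_K=0$. Define

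$$
\mathbf a_i=\mathbf e_0+2\mathbf e_i,\qquad \mathbf p_i^\pm=\mathbf e_0\pm8\mathbf e_i+2\mathbf e_{i+1},\qquad \mathbf z_i=\mathbf e_0-\tfrac23\mathbf e_{i+1}.
$$

The sequence consists of $(\mathbf a_1/9,1)$ together with $(\mathbf p_i^\pm/9,i+1)$ and $(\mathbf z_i/9,K)$ for $1\le i\le K-2$. All instances lie in the unit ball.

Before division by $9$, the correct class $y$ scores $r_y$ and each rival $j$ scores at most $-r_j$. The only exception is class $i$ at $\mathbf p_i^+$, where the gap is $9r_i=\frac9{17}(r_{i+1}+r_i)$. Since $\|\mathbf v_y-\mathbf v_j\|_2\le\sqrt2(r_y+r_j)$, every radius is at least $1/(17\sqrt2)>1/25$.

Suppose that $W$ has $\|W\|_F\le1$ and margin $\mu>0$, and put $f_k(\mathbf x)=(\mathbf w_k-\mathbf w_K)^T\mathbf x/9$. The identities $2\mathbf a_{i+1}=\mathbf p_i^++\mathbf p_i^-$ and $4\mathbf a_i=\mathbf p_i^++3\mathbf z_i$, together with the labels, give

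$$
2f_{i+1}(\mathbf a_{i+1})\ge f_{i+1}(\mathbf p_i^+)\ge f_i(\mathbf p_i^+)\ge4f_i(\mathbf a_i).
$$

Hence $1\ge f_{K-1}(\mathbf a_{K-1})\ge2^{K-2}f_1(\mathbf a_1)\ge2^{K-2}\mu$. ∎

## Appendix B: Proof of Lemmas 3.1–3.3

*Proof of Lemma 3.1.* The form $\langle W,V\rangle_G=\operatorname{tr}(WLV^T)$ is positive semidefinite, with seminorm $\nu_G$. Since $G$ is connected, $LL^+\mathbf b_{ij}=\mathbf b_{ij}$. An update $\Delta$ therefore satisfies, for every matrix $Z$,

$$
\langle\Delta,Z\rangle_G=\frac{(\mathbf z_y-\mathbf z_{\hat y})^T\mathbf x}{\sqrt{R_{y\hat y}}},\qquad \nu_G(\Delta)^2=\|\mathbf x\|_2^2\le1 .
$$

Thus $\langle\Delta,W\rangle_G\le0$ and $\langle\Delta,V\rangle_G\ge1$. After $M$ updates, $\nu_G(W)^2\le M$, and so $M\le\langle W,V\rangle_G\le\sqrt M\,\nu_G(V)$. ∎

*Proof of Lemma 3.2.* Regard Laplacians as operators on $\mathbf 1^\perp$, and let $\mathbf a_e=\mathbf b_e/\ell_e$. Among the finitely many sparse multigraphs, choose $G$ to maximize $\det L$. Spanning trees are sparse, so the maximum is positive and $G$ is connected. Put $t_e=\mathbf a_e^TL^{-1}\mathbf a_e=R_e/\ell_e^2$. We show that $t_f\le1$ for each pair $f$.

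Call a set $U$ *tight* if it spans exactly $2(|U|-1)$ edges of $G$. Adding $f$ increases the determinant, so $G+f$ is not sparse. Hence some tight set contains both ends of $f$. If $U$ and $U'$ are two such sets, then

$$
|G[U\cap U']|\ge|G[U]|+|G[U']|-|G[U\cup U']|\ge2(|U\cap U'|-1),
$$

so their intersection is tight. Let $U$ be the intersection of all such sets.

The operator $\sum_{e\in G[U]}L^{-1/2}\mathbf a_e\mathbf a_e^TL^{-1/2}$ is at most the identity and has rank at most $|U|-1$. Its trace is the sum of $t_e$ over $2(|U|-1)$ edges. Some $e\in G[U]$ therefore has $t_e\le1/2$.

Every tight set that contains both ends of $f$ also spans $e$, so $G-e+f$ is sparse. By maximality and the matrix determinant lemma,

$$
1\ge\frac{\det(L-\mathbf a_e\mathbf a_e^T+\mathbf a_f\mathbf a_f^T)}{\det L}
=(1-t_e)(1+t_f)+(\mathbf a_e^TL^{-1}\mathbf a_f)^2\ge\frac{1+t_f}2 .
$$

This gives $t_f\le1$. ∎

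*Proof of Lemma 3.3.* Let $V$ satisfy (1). Take a Euclidean minimum spanning tree of its columns, with edge lengths $d_1\le\dots\le d_{K-1}$. Define

$$
d'_1=B,\qquad d'_{s+1}=d'_s\min\{d_{s+1}/d_s,\,B\}.
$$

Construct $V'$ by keeping the direction of each tree edge and changing its length to $d'_s$. For $r\le s$, the ratios $d_r/d_s$ and $d'_r/d'_s$ are either equal or both at most $1/B$.

Fix $i\ne j$, and let $s$ be the largest edge index on the tree path between them. Put $\mathbf a=(\mathbf v_i-\mathbf v_j)/d_s$ and $\mathbf a'=(\mathbf v'_i-\mathbf v'_j)/d'_s$. Minimality of the tree gives $\|\mathbf a\|_2\ge1$. Summing along the path gives $\|\mathbf a-\mathbf a'\|_2\le K/B=\gamma_*/4$.

If $\|\mathbf x\|_2\le1$ and $\mathbf a^T\mathbf x\ge\gamma_{ij}\|\mathbf a\|_2$, it follows that

$$
\mathbf a'^T\mathbf x\ge\tfrac34\gamma_{ij}\|\mathbf a\|_2\ge\tfrac35\gamma_{ij}\|\mathbf a'\|_2 .
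$$

This proves the required inequalities. Finally, $3B/4\le\|\mathbf v'_i-\mathbf v'_j\|_2\le KB^{K-1}$, so $1\le m_{ij}\le B^K$. ∎

## Appendix C: Proof of Propositions 3.2 and 3.3

*Proof of Proposition 3.2.* Take $V'$ from Lemma 3.3, and apply Lemma 3.2 with $\ell_{ij}=2^{\lfloor\log_2m_{ij}\rfloor}$. The resulting $G$ has the stated size and weights. Also $\sqrt{R_{ij}}\le\ell_{ij}\le m_{ij}$, so the hypothesis of Lemma 3.1 holds.

Since $m_{ij}<2\ell_{ij}$, we have $\nu_G(V')^2\le16\sum_{e\in G}\gamma_e^{-2}$. An edge with $\gamma_e^{-2}>\theta$ has both ends in $U_\theta=\{i:\gamma_i^{-2}>\theta\}$. By sparsity, there are at most $2|U_\theta|$ such edges. Therefore

$$
\sum_{e\in G}\gamma_e^{-2}\le\int_0^\infty2|U_\theta|\,d\theta=2\tau ,
$$

and $\nu_G(V')^2\le32\tau$. ∎

*Proof of Proposition 3.3.* Consider every list of $k\le2K$ edges that forms a connected multigraph, with weights $4^{-a_1},\dots,4^{-a_k}$ for integers $a_s\ge0$. Run one Perceptron for each list, and give it the initial vote

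$$
\frac1{2K}\prod_{s=1}^k\frac1{K^2(a_s+1)(a_s+2)} .
$$

These votes sum to at most $1$. In each round, predict a class with the largest total vote. Then halve the vote of every Perceptron that erred.

On a mistake, the correct class had at most half of the total vote, so the total is multiplied by at most $3/4$. The Perceptron from Proposition 3.2 errs at most $32\tau$ times. If its initial vote is $\pi$, we obtain $\pi2^{-32\tau}\le(3/4)^M$.

For this Perceptron, $k\le2K-2$ and $K(a_s+2)\le2K^2B=8K^3/\gamma_*$. Hence $\pi\ge(8K^3/\gamma_*)^{-4K}$. The inequality $\log_2z\le z$, applied to $z=1/(K\gamma_*)$, gives

$$
K\log_2(1/\gamma_*)\le K\log_2K+1/\gamma_*\le K\log_2K+\tau .
$$

Consequently $\log_2(1/\pi)\le28K\log_2K+4\tau$, and

$$
M\le\frac{36\tau+28K\log_2K}{\log_2(4/3)}\le87\tau+68K\log_2K .
$$

If a lower bound on $\gamma_*$ is known, only finitely many lists are needed. ∎

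## Appendix D: Proof of Propositions 3.4 and 3.5

*Proof of Proposition 3.4.* We give two random sequences in which a fresh fair coin chooses each label from two classes. Any learner then errs on at least half of the rounds in expectation.

*Directions.* For each class $i$, choose $j(i)$ with $\gamma_{ij(i)}=\gamma_i$. Let $k_i=\lfloor1/(36\gamma_i^2)\rfloor\ge1/(72\gamma_i^2)$. Take orthonormal vectors $\mathbf e_i$ and $\mathbf f_{is}$, for $i\le K$ and $s\le k_i$. For signs $\sigma_{is}$, define

$$
\mathbf v_i=\mathbf e_i+k_i^{-1/2}\sum_s\sigma_{is}\mathbf f_{is},\qquad
\mathbf x_{is}=\tfrac13\big(2\mathbf e_i+2\mathbf e_{j(i)}+\mathbf f_{is}\big).
$$

All distances between columns equal $2$. At $\mathbf x_{is}$, class $i$ scores $2/3+\sigma_{is}/(3\sqrt{k_i})$, class $j(i)$ scores $2/3$, and all other classes score $0$. Thus $\sigma_{is}$ selects the winner. Its normalized gap is $1/(6\sqrt{k_i})\ge\gamma_i$ against the other candidate, and at least $1/3$ against the rest. Every choice of signs gives a $\Gamma$-robust sequence of length $D=\sum_ik_i\ge\tau/72$.

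*Scales.* For a permutation $\pi$ of the classes, put

$$
r_k=8^{\pi(k)},\qquad\mathbf v_k=r_k(2\mathbf e_k-\mathbf e_0),\qquad \mathbf x_{ij}=(\mathbf e_0+\mathbf e_i+\mathbf e_j)/\sqrt3 .
$$

At $\mathbf x_{ij}$, class $k$ scores $r_k/\sqrt3$ if $k\in\{i,j\}$, and $-r_k/\sqrt3$ otherwise. The winner $y$ is the higher-ranked of $i$ and $j$. Its gap over any $k\ne y$ is at least $\frac79(r_y+r_k)/\sqrt3$, while $\|\mathbf v_y-\mathbf v_k\|_2\le\sqrt5(r_y+r_k)$. The radius is therefore at least $7/(9\sqrt{15})>1/6$.

These instances can request any comparison between two classes. Insert the classes into an order one at a time. Place class $k$ by binary search among the first $2^{\lfloor\log_2k\rfloor}$ of its $k$ possible positions, answering each comparison by a fair coin. All answers are consistent with the final order, and their number is

$$
\sum_{k=1}^K\lfloor\log_2k\rfloor\ge\tfrac12\log_2K!\ge\tfrac14K\log_2K .
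$$

Halving the two lengths proves the claim. ∎

*Proof of Proposition 3.5.* Run the learner of Proposition 3.3. Before sample $t$, let $h_t(\mathbf z)$ be its prediction on $2\mathbf z/3$. If $h_t(\mathbf z)\ne y_t$ for some $\mathbf z$ within $\gamma/2$ of $\mathbf x_t$, feed it $(2\mathbf z/3,y_t)$. Otherwise feed it nothing.

Every example fed lies in the unit ball, has radius at least $\gamma/3$, and causes a mistake. There are thus $O(K/\gamma^2+K\log K)$ of them. Since $h_t$ is independent of sample $t$, their expected number is the sum of the expected robust errors of $h_1,\dots,h_m$. Returning a uniformly random $h_t$ gives the upper bound.

For the lower bound, use the $D$ instances $\mathbf x_{is}$ above with random signs, and note that $2\le D\le m$. Give mass $1/m$ to each of $D-1$ instances and the remaining mass to the last. Each of the former is absent from the sample with probability $(1-1/m)^m\ge1/4$. It is then misclassified with probability at least $1/2$. The expected error is at least $(D-1)/(8m)=\Omega(K/(\gamma^2m))$. ∎

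## Appendix E: Proof of Proposition 4.1

*Proof.* **Initialization.** We use two facts about independent standard Gaussian vectors $\mathbf g_1,\dots,\mathbf g_N\in\mathbb R^n$. Write $\operatorname{avg}_r$ for $\frac1N\sum_r$. With probability at least $1-3e^{-Ns^2/2}$, every unit vector $\mathbf u$ satisfies

$$
\Big|\operatorname{avg}_r|\mathbf g_r^T\mathbf u|-\sqrt{2/\pi}\Big|\le4\sqrt{n/N}+s,\qquad
\sqrt{\operatorname{avg}_r(\mathbf g_r^T\mathbf u)^2}\le1+\sqrt{n/N}+s .
$$

These are [29, Lemma 2.1] and [30, Theorem II.13]. Take $s=\gamma^2/200$. Choose $N=O((n+\log(1/\delta))/\gamma^4)$ so that $4\sqrt{n/N}\le s$ and the failure probability is at most $\delta$. After dividing each $\mathbf g_r$ by $\sqrt{2/\pi}+2s$, every unit $\mathbf u$ satisfies

$$
1-\gamma^2/32\le\operatorname{avg}_r|\mathbf g_r^T\mathbf u|\le1,\qquad \operatorname{avg}_r(\mathbf g_r^T\mathbf u)^2\le2 . \tag{4}
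$$

The rest of the argument is deterministic.

**The learner.** Let $h=\lceil\log_2K\rceil$ and $\eta=\gamma/(4200h)$. For a symmetric $2K\times2K$ matrix $X$, define the skew-symmetric $K\times K$ matrix

$$
\mathcal S(X)_{ij}=X_{i,K+j}-X_{j,K+i}.
$$

Maintain $2K\times2K$ matrices $A_1,\dots,A_N$, initially the identity, and write $X_r=A_r^{-1}$. Each round has three steps.

1. Let $c_r$ be $\mathbf g_r^T\mathbf x$ clipped to $[-2/\gamma,2/\gamma]$, and put $C=\operatorname{avg}_rc_r\mathcal S(X_r)$. Find a probability vector $\mathbf q$ with $\max_i(C\mathbf q)_i\le\eta$, and predict a class maximizing $q_k$.
2. On a mistake, replace each $A_r$ by $A_r-\eta c_rE$. Here $E$ is the symmetric part of $\sum_jq_j(\mathbf e_y\mathbf e_{K+j}^T-\mathbf e_j\mathbf e_{K+y}^T)$, so that $\operatorname{tr}(EX)=(\mathcal S(X)\mathbf q)_y$ for symmetric $X$.
3. For each $r$, and for $a=1,\dots,2K$ in turn, add $\mathbf e_a\mathbf e_a^T$ to $A_r$ if $(A_r^{-1})_{aa}>8$.

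We claim that, at the start of each round, every $X_r$ is positive definite with diagonal entries at most $8$. Given this, $\|X_r^{1/2}\mathbf e_a\mathbf e_b^TX_r^{1/2}\|_F\le8$ for all $a,b$. Hence the matrix $F_r=\eta c_rX_r^{1/2}EX_r^{1/2}$ satisfies

$$
\|F_r\|_F\le16\eta|c_r|\le1/2 . \tag{5}
$$

Step 2 replaces $A_r$ by $A_r^{1/2}(I-F_r)A_r^{1/2}$, which is positive definite. An addition in Step 3 makes $(A_r^{-1})_{aa}<1$ and increases no other diagonal entry of the inverse. The claim follows by induction.

By the claim and (4), $|C_{ij}|\le16$. The game $C$ has value zero, so multiplicative weights [31] finds $\mathbf q$ in $O(\eta^{-2}\log K)$ iterations. Each round therefore takes polynomially many operations.

**Comparators.** Fix $V$. For each $r$, rank the classes by $\mathbf g_r^T\mathbf v_i$, breaking ties by index. Let $S^r_{ij}$ be $1$ if $i$ ranks above $j$, $-1$ if it ranks below, and $0$ if $i=j$.

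Write the ranks $0,\dots,K-1$ as $h$-bit strings. Let $\boldsymbol\alpha_i$ be the indicator vector of the strings $w$ for which $w1$ is a prefix of the rank of $i$. Define $\boldsymbol\beta_i$ in the same way with $w0$. Then $\boldsymbol\alpha_i^T\boldsymbol\beta_j$ is $1$ if $i$ ranks above $j$ and is $0$ otherwise. Also $\|\boldsymbol\alpha_i\|_2^2+\|\boldsymbol\beta_i\|_2^2=h$.

Let $U_r$ be the identity plus $1/h$ times the Gram matrix of $\boldsymbol\alpha_1,\dots,\boldsymbol\alpha_K,\boldsymbol\beta_1,\dots,\boldsymbol\beta_K$. We obtain

$$
U_r\succeq I,\qquad (U_r)_{aa}\le2,\qquad\operatorname{tr}U_r=3K,\qquad\mathcal S(U_r)=S^r/h .
$$

Consider a mistake, and write $\rho=\rho_2(V;\mathbf x,y)$. For $j\ne y$, let $\mathbf u$ be the unit vector along $\mathbf v_y-\mathbf v_j$, and put $\mathbf z=\operatorname{avg}_rS^r_{yj}\mathbf g_r$. By (4), $\|\mathbf z\|_2\le1$ and $\mathbf z^T\mathbf u\ge1-\gamma^2/32$. Hence $\|\mathbf z-\mathbf u\|_2\le\gamma/4$.

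Clipping changes a number $a$ by at most $\gamma a^2/8$, so its average effect is at most $\gamma/4$. It follows that $\operatorname{avg}_rc_rS^r_{yj}\ge\rho-\gamma/2$. Using (3),

$$
\operatorname{avg}_rc_r\operatorname{tr}(EU_r)\ge\frac{(1-q_y)(\rho-\gamma/2)}h\ge\frac{\gamma/4-(\gamma-\rho)_+}h . \tag{6}
$$

**Potential.** Let $\Psi_r=\operatorname{tr}(A_rU_r)-\ln\det A_r$. It starts at $3K$. It is always at least $2K$, since $U_r\succeq I$ and $z-\ln z\ge1$ for $z>0$. An addition in Step 3 changes it by at most $2-\ln9<0$.

For Step 2, use (5) and the inequality $-\ln(1-z)\le z+z^2$ for $|z|\le1/2$. The change in $\Psi_r$ is at most

$$
-\eta c_r\operatorname{tr}(EU_r)+\eta c_r\operatorname{tr}(EX_r)+256\eta^2c_r^2 .
$$

The middle term averages to $\eta(C\mathbf q)_y\le\eta^2$. By (4), the last term averages to at most $512\eta^2$. Since $513\eta\le\gamma/(8h)$, inequality (6) shows that each mistake changes $\operatorname{avg}_r\Psi_r$ by at most

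$$
-\frac{\eta\gamma}{8h}+\frac\eta h(\gamma-\rho)_+ .
$$

The total change is at least $-K$. Summing over the mistakes and rearranging gives the stated bound. ∎

## Appendix F: Proof of Proposition 4.2

*Proof.* **Upper bound.** A *coordinate tree* is an ordered full binary tree whose leaves are the $K$ classes and whose internal nodes carry coordinates in $\{1,\dots,n\}$. There are at most $4^KK!\,n^K\le(4Kn)^K$ such trees.

Suppose that the lowest common ancestor of $i\neq j$ in a tree $T$ carries coordinate $k$. Set $T_{ij}(\mathbf x)=x_k$ if $i$ lies on its right, and $T_{ij}(\mathbf x)=-x_k$ otherwise. With $T_{ii}=0$, the matrix $T(\mathbf x)$ is skew-symmetric with entries in $[-1,1]$.

Given $V$, draw a tree recursively. For a current set $U$ of at least two classes, choose $(k,\theta)$ uniformly, with respect to length, from

$$
\Big\{(k,\theta):\ \min_{i\in U}(\mathbf v_i)_k\le\theta<\max_{i\in U}(\mathbf v_i)_k\Big\}.
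$$

Send the classes with $(\mathbf v_i)_k>\theta$ to the right and the others to the left.

Condition on the set $U$ at which $i$ and $j$ are separated. Whatever $U$ is, the cut is then uniform among the cuts that separate them. It uses coordinate $k$ with probability $|(\mathbf v_i-\mathbf v_j)_k|/\|\mathbf v_i-\mathbf v_j\|_1$. Therefore

$$
\mathbb E\,T_{ij}(\mathbf x)=\frac{(\mathbf v_i-\mathbf v_j)^T\mathbf x}{\|\mathbf v_i-\mathbf v_j\|_1}. \tag{7}
$$

The learner gives each tree the initial weight $1$. It takes $C$ to be the weighted average of the matrices $T(\mathbf x)$ and chooses $\mathbf q$ with $C\mathbf q\le0$. On a mistake, it multiplies the weight of $T$ by $\exp\big(\eta(T(\mathbf x)\mathbf q)_y\big)$, where $\eta=\gamma/2$.

For $|z|\le1$ we have $e^{\eta z}\le\cosh\eta+z\sinh\eta$. The total weight thus grows by a factor of at most $e^{\eta^2/2}$ per mistake. By (3) and (7), $\mathbb E(T(\mathbf x)\mathbf q)_y\ge\gamma/2$ on each mistake. After $M$ mistakes, some tree therefore has weight at least $e^{\eta\gamma M/2}$. Comparing the two estimates gives $\gamma^2M/8\le K\ln(4Kn)$.

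**Lower bound.** Let $d=\lfloor1/(48\gamma^2)\rfloor\ge1$ and $k=\lfloor\frac12\log_2n\rfloor$. There is a list $\mathcal F$ of at most $(2d)^4$ vectors in $\{\pm1\}^d$ such that a uniformly random member has unbiased, four-wise independent coordinates. To obtain it, take a field of characteristic two with size between $d$ and $2d$. Evaluate each polynomial of degree at most three at $d$ fixed points, and keep one bit of each value.

For random $\boldsymbol\xi\in\mathcal F$ and any $\mathbf a$, we have $\mathbb E(\boldsymbol\xi^T\mathbf a)^2=\|\mathbf a\|_2^2$ and $\mathbb E(\boldsymbol\xi^T\mathbf a)^4\le3\|\mathbf a\|_2^4$. Hölder's inequality gives $\mathbb E|\boldsymbol\xi^T\mathbf a|\ge\|\mathbf a\|_2/\sqrt3\ge\beta\|\mathbf a\|_1$, where $\beta=1/\sqrt{3d}$. Hence every $d\times k$ matrix $A$ satisfies

$$
\max_{\boldsymbol\xi\in\mathcal F,\ \mathbf z\in\{\pm1\}^k}\boldsymbol\xi^TA\mathbf z\ge\mathbb E\|A^T\boldsymbol\xi\|_1\ge\beta\sum_{a,s}|A_{as}| .
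$$

By the separation theorem, the convex hull of the matrices $\boldsymbol\xi\mathbf z^T$ contains $\beta\sigma$ for every sign matrix $\sigma$. Index a block of coordinates by the pairs $(\boldsymbol\xi,\mathbf z)$, and let $\mathbf f_{as}$ have entries $\xi_az_s$. For every $\sigma$, some probability vector $\mathbf w$ then satisfies $\mathbf w^T\mathbf f_{as}=\beta\sigma_{as}$ for all $a,s$.

Give each class $i$ a private copy of this block, its own sign matrix with the corresponding $\mathbf w_i$, and one further coordinate $\mathbf e_i$. This uses at most $K(1+16d^42^k)\le K\gamma^{-8}\sqrt n\le n$ coordinates. Set $\mathbf v_i=\mathbf e_i+\mathbf w_i$, so that $\|\mathbf v_i-\mathbf v_j\|_1=4$ for $i\ne j$.

Fix any $j(i)\ne i$, and present all instances $\mathbf e_i+\mathbf e_{j(i)}+\mathbf f_{as}$, with $\mathbf f_{as}$ placed in block $i$. Class $i$ scores $1\pm\beta$, class $j(i)$ scores $1$, and the others score $0$. Every choice of signs therefore gives radius at least $\beta/4\ge\gamma$. With independent random signs, any learner makes at least $Kdk/2=\Omega(K\log n/\gamma^2)$ mistakes in expectation. ∎
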